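# Richness of Training Data Can Suffice: Bounding the Weights of Deep ReLU Networks Without Rich Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nar and Sastry (2020) bound the weights of a deep ReLU network trained by gradient descent under three hypotheses: the algorithm converges, the hidden activations are bounded, and every node is excited by a full-rank set of signals. The last hypothesis fails whenever a hidden layer is wider than the training set. In this work, we remove both hypotheses on the hidden layers. If the final loss is below a threshold determined by the training data alone, every weight matrix obeys an explicit bound in terms of the data, the step size, the initial imbalance of the layers, and the sum of the squared updates. We then show that an arbitrarily small random perturbation of the step sizes removes the hypothesis of convergence: almost surely, a trajectory that makes sufficient descent and crosses the threshold is bounded and convergent. Examples show that the threshold and the exponent of the step size cannot be improved in general, and that neither of the two remaining terms can be omitted.

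## 1. Introduction

A linear model fitted by gradient descent learns nothing about the directions that its inputs miss. Its parameters do not grow in those directions either, because they are never updated there. A lack of richness can become a threat to boundedness when the inputs change during training.

Take, for instance, the scalar estimator

$$w_{t+1}=w_t-\delta\,\phi_t(\phi_tw_t-1),\qquad w_1=0,\quad \phi_t=t^{-1/3},$$

with $\delta\in(0,1)$. The signal $\phi_t$ fades, and $w_t$ tends to infinity to compensate. Adaptive control excludes such parameter drift by requiring persistent excitation (Sastry & Bodson, 1989). A hidden layer of a network resembles this estimator, since its inputs come from layers that are themselves being trained. Nar & Sastry (2020) accordingly impose a full-rank condition on every layer, and they observe in an experiment that ordinary training violates it.

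In this work, we use a feature of networks that the isolated estimator lacks. Under gradient descent, the squared norms of all layers change by the same amount, up to the squared length of the update. One layer cannot drift unless the first layer drifts with it, and the first layer is excited by the training data, which do not fade. We show that a large first layer makes the loss sharp, and that gradient descent cannot remain where the loss is too sharp.

### 1.1. Outline and Contributions

For ReLU networks of any depth and width trained with the squared-error loss, we obtain the following.

1. For every fixed step size and almost every initialization, we bound the weights at convergence with no assumption on the rank or the size of the hidden activations (Theorem 1). It suffices that the loss be below a threshold set by the data. Alternatively, it suffices that each node of the last hidden layer be activated by a single training point with nonzero output.

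2. For randomly perturbed step sizes, we derive boundedness and convergence from a descent condition and the same threshold (Theorem 2). The activation patterns may switch forever. We also give a deterministic result that needs no richness of any kind (Theorem 3).

3. We show that the threshold, the exponent of the step size, and the two trajectory-dependent terms in Theorem 1 are all needed (Theorem 4).

### 1.2. Related Work

The closest result is Theorem 1 of Nar & Sastry (2020), which follows their analysis of two-layer networks (Nar & Sastry, 2019). We borrow their idea of applying the stability condition to one layer and one point at a time. Our bound on the output layer refines theirs. The conservation law that ties the layers together is due to Du et al. (2018).

Stability is known to control the smoothness of shallow networks (Mulayoff et al., 2021; Nacson et al., 2023) and the input gradients of deep networks at the training points (Ma & Ying, 2021). For two layers and spherical inputs, Wu & Su (2023) show that sharpness is equivalent to the squared parameter norm, which anticipates the two-layer case of Theorem 1(b).

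Avoidance of unstable equilibria is studied by Lee et al. (2019) and Ahn et al. (2022). It requires that preimages of null sets under the update be null. Crăciun & Ghoshdastidar (2025) prove this for a broad class of networks and almost every step size, and Fang et al. (2026) prove it for linear networks and every step size. We prove it for ReLU networks and every step size.

Convergence proofs based on the Łojasiewicz inequality generally assume that the trajectory does not diverge (Absil et al., 2005; Jentzen & Riekert, 2021). This assumption has been removed for linear networks (Chitour et al., 2018; Nguegnang et al., 2026), and it has been replaced by a local dissipativity condition for general architectures (Wang, 2026). Theorem 2 removes it for deep ReLU networks below the loss threshold.

Section 5 returns to the scope of these results.

## 2. Richness of Training Data

Consider the network of Nar & Sastry (2020), with $L\ge2$ layers and weights $W_j\in\mathbb R^{n_j\times n_{j-1}}$:

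$$h_0(x)=x,\qquad h_j(x)=(W_jh_{j-1}(x))_+\quad (j\in[L-1]),\qquad h_L(x)=W_Lh_{L-1}(x).$$

Write $\theta=(W_1,\dots,W_L)\in\mathbb R^P$. Given $N$ training points, the loss is

$$\ell(\theta)=\frac12\sum_{i\in\mathcal I}\|h_L(x_i)-y_i\|^2 .$$

Unmarked norms are Euclidean for vectors, including $\theta$, and spectral for matrices.

The *pattern* $G(\theta)$ consists of the diagonal 0–1 matrices $G_j^i$ that mark the strictly positive entries of $W_jh_{j-1}(x_i)$ for $j\in[L-1]$. Freezing any pattern $G$ gives a polynomial

$$\ell_G(\theta)=\frac12\sum_{i\in\mathcal I}\|W_LG^i_{L-1}W_{L-1}\cdots G_1^iW_1x_i-y_i\|^2 .$$

Automatic differentiation returns $g(\theta)=\nabla\ell_G(\theta)$ and $H(\theta)=\nabla^2\ell_G(\theta)$ with $G=G(\theta)$. Gradient descent is

$$\theta_{t+1}=\theta_t-\delta_t\,g(\theta_t),\qquad \delta_t>0. \tag{1}$$

We say that the pattern *settles* if $G(\theta_t)$ is eventually constant. Nar & Sastry (2020) work at an equilibrium of both the weights and the pattern, so settling is implicit in their analysis. It is automatic when the weights converge to a point with no zero preactivation.

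We measure the richness of the training data by

$$\ell^\circ=\min_{\|u\|=1}\ \frac12\sum_{i:\,u^\top x_i>0}\|y_i\|^2 ,$$

a weighted version of the half-space depth of the origin (Tukey, 1975). For a quantitative version, put $q=2/(L-1)$ and define

$$\mu(\bar\ell)=\min\Big\{\sum_{i\in\mathcal I}\|z_i\|^{2-q}(u^\top x_i)_+^q\ :\ \|u\|=1,\ \ \frac12\sum_{i\in\mathcal I}\|z_i-y_i\|^2\le\bar\ell\Big\},$$

with $0^0=1$. Neither quantity involves the hidden activations.

We have $\mu(\bar\ell)>0$ whenever $\bar\ell<\ell^\circ$. Indeed, the minimum is attained, and a vanishing sum forces $z_i=0$ for all $i$ with $u^\top x_i>0$, which gives $\bar\ell\ge\ell^\circ$.

Two further quantities describe the trajectory:

$$\Delta=\max_{j,l}\big(\|W_j(0)\|_F^2-\|W_l(0)\|_F^2\big),\qquad Q=\sum_{t\ge0}\|\theta_{t+1}-\theta_t\|^2 .$$

The usual sufficient descent condition, with a constant $c>0$, is

$$\ell(\theta_{t+1})\le\ell(\theta_t)-c\,\delta_t\|g(\theta_t)\|^2 . \tag{2}$$

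If it holds at every step and $\delta_t\le\delta$, then $Q\le\delta\,\ell(\theta_0)/c$. Finiteness of $Q$ does not by itself bound a trajectory, as steps of length $1/t$ show.

For a limit $\hat\theta$ with activations $\hat h_j$, write

$$f_i=\hat h_L(x_i),\qquad \mathcal I'=\{i:f_i\ne0\},\qquad \mathcal I_j^k=\{i\in\mathcal I':e_k^\top\hat h_j(x_i)>0\}.$$

Finally, let $p=\min\{N,\ \max_{j\ge2}n_jn_{j-1}\}$.

**Theorem 1.** *Let $\delta_t=\delta$ for any $\delta>0$, and put $S=2/\delta$. For almost every initialization, if $\theta_t\to\hat\theta$ and the pattern settles, then the following hold.*

*(a) For all $i\in\mathcal I'$ and $j\in[L-1]$,*

$$\|\hat h_j(x_i)\|^2\le \frac{S^{L-j}}{\|f_i\|^{2(L-j-1)}}.$$

*(b) If $\ell(\hat\theta)<\ell^\circ$, then*

$$\|\hat W_1\|_F^2\le B_1:=\left(\frac{pS}{\mu(\ell(\hat\theta))}\right)^{L-1}.$$

*(c) If $\mathcal I_{L-1}^k\neq\emptyset$ for every $k\in[n_{L-1}]$, then*

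$$\|\hat W_L\|_F^2\le B_L:=S^{L-1}\sum_{k\in[n_{L-1}]}\ \min_{i\in\mathcal I^k_{L-1}}\frac1{\|x_i\|^2\|f_i\|^{2(L-2)}} .$$

*(d) With $B=B_1$ under the hypothesis of (b), or $B=B_L$ under that of (c),*

$$\|\hat W_j\|_F^2\le B+\Delta+Q\qquad\forall j\in[L].$$

*In particular, the trained network has Lipschitz constant at most $(B+\Delta+Q)^{L/2}$.* □

The proof is in Appendix A. The hypothesis of Nar & Sastry (2020) asks that

$$\sum_{i\in\mathcal I_j^k}\hat h_{j-1}(x_i)\hat h_{j-1}(x_i)^\top\succeq\lambda I$$

for some $\lambda>0$, at every node of every layer. Part (c) asks only that these sums be nonempty, and only in one layer. Part (b) asks nothing of the hidden layers.

When their full-rank hypothesis does hold, $\Delta$ and $Q$ are not needed. Applying the hypothesis to each row of $\hat W_j$ gives

$$\|\hat W_j\|_F^2\le\lambda^{-1}\sum_{i\in\mathcal I'}\|\hat h_j(x_i)\|^2\qquad (j<L).$$

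Parts (a) and (c) then bound all layers. Their separate assumption of bounded activations is therefore unnecessary.

The condition $\ell^\circ>0$ is mild. If the inputs span a proper subspace, we may apply the theorem in that subspace, because the rest of $W_1$ is never used or updated. After this reduction, every data set with centered inputs, not all zero, has $\ell^\circ\ge\frac12\min_i\|y_i\|^2$.

For an explicit case, suppose that the targets have unit norm and that every set $\{x:u^\top x\ge\kappa\}$ with $\|u\|=1$ contains at least $\varphi N$ inputs, where $\kappa,\varphi>0$. If $\ell(\hat\theta)\le\varphi N/16$, then at most $\varphi N/2$ of the residuals $z_i-y_i$ in the definition of $\mu$ exceed $1/2$ in norm. Hence $\mu\ge\varphi N\kappa^q/8$, and

$$B_1\le\frac1{\kappa^2}\left(\frac{16\,p}{\eta\,\varphi}\right)^{L-1},$$

where $\eta=N\delta$ is the step size for the averaged loss. For fixed $\eta$, $\kappa$ and $\varphi$, this stays bounded when the width grows with $N$ fixed, and when $N$ grows with the width fixed.

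## 3. Boundedness Without Assuming Convergence

Theorem 1, like its predecessor, estimates a limit that is assumed to exist. It does not exclude slow drift to infinity. It also does not cover trajectories whose patterns switch forever, for which there is no single map to linearize. Both difficulties can be overcome by perturbing the step size.

**Theorem 2.** *Fix $\delta>0$ and $\epsilon\in(0,1)$. Let the step sizes $\delta_t$ be independent and uniform on $[(1-\epsilon)\delta,\delta]$, and let $\theta_0$ be independent of them and have a density. With $n$ the total number of hidden nodes, put*

$$\Gamma=2^{Nn}(33L/\epsilon)^P .$$

*With probability one, the following implications hold.*

*(a) If $\log(1+\|\theta_t\|)=o(t)$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\log\big(1+\delta\|H(\theta_t)\|\big)\le\log\Gamma .$$

*(b) If $\theta_t$ converges, then all conclusions of Theorem 1 hold with $S=\Gamma/\delta$, whether or not the pattern settles.*

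*(c) If $\ell(\theta_{t_0})<\ell^\circ$ for some $t_0$, and (2) holds for all $t\ge t_0$, then $Q<\infty$ and $\theta_t$ converges. The limit satisfies*

$$\|\hat W_j\|_F^2\le\left(\frac{p\,\Gamma}{\delta\,\mu(\ell(\hat\theta))}\right)^{L-1}+\Delta+Q\qquad\forall j\in[L].\qquad\square$$

The proof, in Appendix B, counts volume. The update folds the parameter space a bounded number of times, so it cannot expand volume arbitrarily fast along a positive-measure set of slowly growing trajectories. A large Hessian eigenvalue does expand volume, unless another eigenvalue is very close to $1/\delta_t$. Random step sizes make such coincidences rare.

The threshold $\ell^\circ$ vanishes when all inputs lie in a closed half-space through the origin. For such data, one can instead assume bounded activations throughout training, in the first layer only.

Discard any zero inputs, and let $r\ge1$ be the rank of the remaining ones. Let $\sigma\in(0,1]$ be the least singular value among all matrices whose columns are linearly independent vectors $x_i/\|x_i\|$. Put $C=(3\sqrt r/\sigma)^r$.

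**Theorem 3.** *Take any data set, initialization and step sizes. If $\|h_1(x_i)\|_\infty\le A\|x_i\|$ for all $i$ at every iteration, then*

$$\|W_j(t)\|_F^2\le\|W_j(0)\|_F^2+2C^2(n_1A^2+Q)+Q\qquad\forall j\in[L],\ \forall t .$$

*If, in addition, the step sizes are bounded and (2) holds from some time on, then $\theta_t$ converges.* □

The proof is in Appendix C. It uses the fact that a first-layer node moves only along inputs that activate it.

## 4. Tightness of the Bounds

We test Theorem 1 on the two training points $x=\pm1$, both with target $1$. Here $\ell^\circ=1/2$, $\mu(0)=1$ and $p\le2$, so $B_1\le(4/\delta)^{L-1}$ at zero loss.

**Theorem 4.** *Let $L\ge3$, $0<\delta\le1/(2L)$ and $K>0$. For each statement below, there are a network with hidden widths at most four and a nonempty open set of initializations from which gradient descent with step size $\delta$ converges, the pattern settles, and the statement holds.*

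*(a) $\ell(\hat\theta)=0$, $\Delta+Q\le1$, and $\|\hat W_j\|_F^2\ge(L\delta)^{-(L-1)}$ for every $j$.*

*(b) $\ell(\hat\theta)=\ell^\circ$, $\Delta+Q\le1$, and $\|\hat W_j\|_F\ge K$ for every $j$.*

*(c) $\ell(\hat\theta)=0$, $Q\le1$, and $\|\hat W_2\|_F\ge K$.*

*(d) $\ell(\hat\theta)=0$, $\Delta\le1$, and $\|\hat W_2\|_F\ge K$.* □

Thus the order $\delta^{-(L-1)}$ is optimal, and the strict inequality $\ell(\hat\theta)<\ell^\circ$ cannot be relaxed in general. Neither $\Delta$ nor $Q$ can be deleted from Theorem 1(d). The constructions are in Appendix D.

## 5. Discussion

**The role of hidden-layer richness.** Theorem 4(c) supports the position of Nar & Sastry (2020) in one precise sense: rich data alone do not give a bound that is uniform over all initializations. Once the initial imbalance is fixed and training makes sufficient descent, the hidden activations may have any rank.

**Robustness.** The Lipschitz bound in Theorem 1 grows quickly with depth and with $1/\delta$. It excludes unbounded sensitivity, but it does not certify robustness at practical perturbation sizes. The constant $\Gamma$ is exponential in the size of the network, so the main content of Theorem 2 is qualitative.

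**What remains open.** We do not know whether Theorem 2(c) holds for a constant step size. We do not prove that a given step size produces descent or reaches the threshold, and without descent $Q$ may be infinite. As in the theorem we improve, the networks have no bias parameters.

## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2), 2005.

Ahn, K., Zhang, J., and Sra, S. Understanding the unstable convergence of gradient descent. In *International Conference on Machine Learning*, 2022.

Block, H. D. and Levin, S. A. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26, 1970.

Chitour, Y., Liao, Z., and Couillet, R. A geometric approach of gradient descent algorithms in linear neural networks. *arXiv:1811.03568*, 2018.

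Crăciun, A. and Ghoshdastidar, D. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. *arXiv:2510.24466*, 2025.

Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *Advances in Neural Information Processing Systems*, 2018.

Fang, Y., Calhoun, V. D., and Bi, Y. Minimal sharpness of linear networks. *arXiv:2612.07630*, 2026.

Hartman, P. and Nirenberg, L. On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics*, 81, 1959.

Jentzen, A. and Riekert, A. On the existence of global minima and convergence analyses for gradient descent methods in the training of deep neural networks. *arXiv:2112.09684*, 2021.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

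Ma, C. and Ying, L. On linear stability of SGD and input-smoothness of neural networks. In *Advances in Neural Information Processing Systems*, 2021.

Meshulam, R. On products of contractions. *Discrete Mathematics*, 154, 1996.

Mulayoff, R., Michaeli, T., and Soudry, D. The implicit bias of minima stability: A view from function space. In *Advances in Neural Information Processing Systems*, 2021.

Nacson, M. S., Mulayoff, R., Ongie, G., Michaeli, T., and Soudry, D. The implicit bias of minima stability in multivariate shallow ReLU networks. In *International Conference on Learning Representations*, 2023.

Nar, K. and Sastry, S. S. Persistency of excitation for robustness of neural networks. *arXiv:1911.01043*, 2019.

Nar, K. and Sastry, S. S. Richness of training data does not suffice: Robustness of neural networks requires richness of hidden-layer activations. In *ICML Workshop on Uncertainty and Robustness in Deep Learning*, 2020.

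Nguegnang, G. M., Bah, B., Rauhut, H., and Terstiege, U. Convergence of stochastic gradient descent for learning linear neural networks. *arXiv:2610.28561*, 2026.

Ruelle, D. Positivity of entropy production in nonequilibrium statistical mechanics. *Journal of Statistical Physics*, 85, 1996.

Sastry, S. and Bodson, M. *Adaptive Control: Stability, Convergence and Robustness*. Prentice Hall, 1989.

Tukey, J. W. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, 1975.

Wang, Y. Convergence of gradient descent for general neural network architectures beyond the NTK regime. *arXiv:2606.23364*, 2026.

Wu, L. and Su, W. J. The implicit regularization of dynamical stability in stochastic gradient descent. In *International Conference on Machine Learning*, 2023.

# Appendices

## A. Proof of Theorem 1

Call a pattern $G$ *compatible* with $\theta$ if $h_j(x_i)=G_j^iW_jh_{j-1}(x_i)$ for all $i$ and all $j<L$. In that case $\ell_G(\theta)=\ell(\theta)$. The pattern $G(\theta)$ is always compatible with $\theta$, and the set of parameters compatible with a given $G$ is closed.

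**Lemma 1.** *Let $\hat\theta$ be any point, not necessarily an equilibrium. If $G$ is compatible with $\hat\theta$ and $\lambda_{\max}(\nabla^2\ell_G(\hat\theta))\le S$, then conclusions (a)–(c) of Theorem 1 hold at $\hat\theta$.*

*Proof.* We omit the hats. Define

$$M_L^i=I,\qquad M_j^i=W_LG_{L-1}^i\cdots W_{j+1}G_j^i\quad(j<L).$$

Compatibility gives $f_i=M_j^ih_j(x_i)$, so

$$\|f_i\|\le\|M_j^i\|\,\|h_j(x_i)\| . \tag{3}$$

With the pattern frozen, the output is linear in each $W_j$. The corresponding diagonal block of the Hessian therefore has no residual term, and

$$\sum_{i}\|M_j^iE\,h_{j-1}(x_i)\|^2\le S\|E\|_F^2\qquad\forall E\in\mathbb R^{n_j\times n_{j-1}} .$$

Put $a_j^i=\|M_j^i\|^2\|h_{j-1}(x_i)\|^2$. Taking $E=v\,h_{j-1}(x_i)^\top$, with $v$ a top right singular vector of $M_j^i$, gives $a_j^i\le S$. Taking the trace of the quadratic form gives $\sum_ia_j^i\le n_jn_{j-1}S$. Together these imply

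$$\sum_ia_j^i\le pS\qquad(j\ge2). \tag{4}$$

*Part (a).* Regrouping the factors and using (3),

$$\prod_{l=j+1}^La_l^i=\|h_j(x_i)\|^2\prod_{l=j+1}^{L-1}\|M_l^i\|^2\|h_l(x_i)\|^2\ \ge\ \|h_j(x_i)\|^2\|f_i\|^{2(L-j-1)} . \tag{5}$$

The left side is at most $S^{L-j}$.

*Part (b).* Take $j=1$ in (5), raise it to the power $1/(L-1)$, and apply the arithmetic–geometric mean inequality. By (4),

$$\sum_i\|f_i\|^{2-q}\|h_1(x_i)\|^q\le\frac1{L-1}\sum_{l=2}^L\sum_ia_l^i\le pS .$$

We may assume $W_1\ne0$. Write its nonzero rows as $\|W_1\|_F\sqrt{\pi_k}\,u_k^\top$, where $\|u_k\|=1$ and $\sum_k\pi_k=1$. Since $q\le2$, Jensen's inequality gives

$$\|h_1(x_i)\|^q=\|W_1\|_F^q\Big(\sum_k\pi_k(u_k^\top x_i)_+^2\Big)^{q/2}\ge\|W_1\|_F^q\sum_k\pi_k(u_k^\top x_i)_+^q .$$

Multiply by $\|f_i\|^{2-q}$ and sum over $i$. The choice $u=u_k$, $z_i=f_i$ is feasible in the definition of $\mu(\ell(\theta))$ for each $k$. Hence $\|W_1\|_F^q\,\mu(\ell(\theta))\le pS$, which is (b).

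*Part (c).* If $i\in\mathcal I_{L-1}^k$, then $x_i\ne0$ and $G_{L-1}^ie_k=e_k$. Thus $\|M_{L-1}^i\|\ge\|W_Le_k\|$. Regrouping as in (5),

$$S^{L-1}\ge\prod_{l=1}^{L-1}a_l^i\ge\|x_i\|^2\|f_i\|^{2(L-2)}\|W_Le_k\|^2 .$$

Choose the best $i$ for each $k$ and sum over $k$. ■

The next lemma is the discrete form of the conservation law of Du et al. (2018).

**Lemma 2.** *Along any trajectory of (1), for all $j,l\in[L]$ and all $t$,*

$$\|W_j(t)\|_F^2-\|W_j(0)\|_F^2\le\|W_l(t)\|_F^2-\|W_l(0)\|_F^2+Q .$$

*Proof.* Let $f_G(\theta)$ stack the outputs of the frozen network, and let $y$ stack the targets. Linearity of $f_G$ in $W_j$ gives

$$\langle\nabla_{W_j}\ell_G,\,W_j\rangle=\langle f_G-y,\,f_G\rangle\qquad\forall j\in[L]. \tag{6}$$

Consequently, with $G=G(\theta_t)$ and $f_G=f_G(\theta_t)$,

$$\|W_j(t+1)\|_F^2-\|W_j(t)\|_F^2=-2\delta_t\langle f_G-y,f_G\rangle+\|W_j(t+1)-W_j(t)\|_F^2 .$$

The first term on the right does not depend on $j$. Subtract the identities for $j$ and $l$ and sum over time. ■

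Write $F_G(\theta)=\theta-\delta\nabla\ell_G(\theta)$.

**Lemma 3.** *For every $\delta>0$ and every $G$, preimages of null sets under $F_G$ are null.*

*Proof.* It suffices to show that the polynomial $\det DF_G$ is not identically zero. Then $F_G$ is a local diffeomorphism off a closed null set, and a countable cover gives the claim.

Suppose that the determinant vanishes identically. We use the classical fact that the fibers of a degenerate gradient map are flat (Hartman & Nirenberg, 1959), and recall its proof. Apply the constant rank theorem near a point where $DF_G$ has maximal rank. Locally, the image of $F_G$ is a submanifold, and the fibers are connected submanifolds of positive dimension with tangent spaces $\ker DF_G$. Since $DF_G(\theta)$ is symmetric, its kernel is the normal space of the image at $F_G(\theta)$. This space is constant along a fiber, so the fiber contains a line segment.

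As $F_G$ is polynomial, it is constant on a whole line $\theta+sv$ with $\|v\|=1$. That is,

$$\nabla\ell_G(\theta+sv)=\nabla\ell_G(\theta)+sv/\delta\qquad\forall s\in\mathbb R .$$

On this line, $\ell_G=\frac12\|f_G-y\|^2$ has constant second derivative $1/\delta$. The polynomial $f_G(\theta+sv)$ must therefore equal $f_G(\theta)+su$, with $\|u\|^2=1/\delta$. Summing (6) over the layers gives

$$\langle\nabla\ell_G(\theta+sv),\,\theta+sv\rangle=L\,\langle f_G(\theta)+su-y,\ f_G(\theta)+su\rangle .$$

The coefficients of $s^2$ on the two sides are $1/\delta$ and $L/\delta$. This is impossible for $L\ge2$. ■

**Lemma 4.** *Let $\delta_t=\delta$. For almost every initialization, if $\theta_t\to\hat\theta$ and the pattern settles at $G$, then $\lambda_{\max}(\nabla^2\ell_G(\hat\theta))\le2/\delta$.*

*Proof.* We use the standard cone argument, as do Fang et al. (2026) for linear networks. Let $\theta^*$ be a fixed point of $F_G$ at which the inequality fails. The symmetric matrix $DF_G(\theta^*)$ then has eigenvalues of modulus greater than one. Let $\Lambda>1$ be the least such modulus, and let $\Pi$ be the orthogonal projection onto the sum of their eigenspaces. Choose $\xi>0$ with $\Lambda-2\xi>1+2\xi$, and an open ball $U$ around $\theta^*$ on which $\|DF_G-DF_G(\theta^*)\|\le\xi$.

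Suppose that two points of $U$ have a difference $d$ with $\|\Pi d\|\ge\|(I-\Pi)d\|$. Then $\|d\|\le2\|\Pi d\|$, and the difference $d'$ of their images satisfies

$$\|\Pi d'\|\ge(\Lambda-2\xi)\|\Pi d\|,\qquad\|(I-\Pi)d'\|\le(1+2\xi)\|\Pi d\| .$$

The cone condition persists, and if $d\ne0$ the two orbits separate exponentially while they stay in $U$. Hence the Borel set of points whose $F_G$-orbits remain in $U$ meets each translate of the range of $\Pi$ at most once. It is null by Fubini's theorem.

Countably many of these balls cover all such fixed points, for all patterns. Let $Z$ be the union of the resulting null sets. A trajectory that violates the lemma converges to one of these fixed points and eventually follows the corresponding $F_G$, so it enters $Z$. Its initialization lies in a preimage of $Z$ under a finite composition of the maps $F_{G'}$. There are countably many such compositions, and each preimage is null by Lemma 3. ■

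*Proof of Theorem 1.* The settled pattern is compatible with $\hat\theta$ by closedness. Lemmas 4 and 1 give (a)–(c). Letting $t\to\infty$ in Lemma 2, with $l=1$ or $l=L$, gives the weight bound in (d). The Lipschitz constant is at most $\prod_j\|\hat W_j\|$, because ReLU is 1-Lipschitz. ■

## B. Proof of Theorem 2

We first adapt the argument of Absil et al. (2005) to finitely many polynomial pieces. It uses the Łojasiewicz inequality: for a polynomial $\psi$ and a point $\theta^*$, there are $\kappa>0$ and $\beta\in(0,1)$ such that $\|\nabla\psi\|\ge\kappa|\psi-\psi(\theta^*)|^{1-\beta}$ near $\theta^*$.

**Lemma 5.** *Fix $\theta^*$ and $c>0$. For every sufficiently small $\rho>0$, there is a neighborhood $V$ of $\theta^*$ with the following property. Suppose that $\theta_s\in V$, and that from time $s$ on, every step starting within distance $\rho$ of $\theta^*$ satisfies (2) and ends with loss at least $\ell(\theta^*)$. Then*

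$$\|\theta_s-\theta^*\|+\sum_{t\ge s}\|\theta_{t+1}-\theta_t\|\le\rho .$$

*Moreover, every zero of $g$ within distance $\rho$ of $\theta^*$ has loss $\ell(\theta^*)$.*

*Proof.* There are finitely many patterns and compatibility is closed, so every pattern that occurs sufficiently near $\theta^*$ is compatible with $\theta^*$. Apply the Łojasiewicz inequality to each of their polynomials, and put $e=\ell-\ell(\theta^*)$. Take $\rho$ so small that all these inequalities hold and $|e|\le1$ on the closed ball of radius $\rho$. With the smallest $\kappa$ and $\beta$, we obtain $\|g\|\ge\kappa|e|^{1-\beta}$ on this ball. This proves the last assertion.

Consider a step that starts in the ball, and write $e_t=e(\theta_t)$, so that $e_t\ge e_{t+1}\ge0$. If $e_t>0$, concavity and (2) give

$$e_t^\beta-e_{t+1}^\beta\ \ge\ \beta e_t^{\beta-1}\,c\,\|g(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|\ \ge\ \beta c\kappa\,\|\theta_{t+1}-\theta_t\| .$$

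If $e_t=0$, then (2) forces the step to vanish, and the outer inequality still holds. Let

$$V=\{\theta:\ \|\theta-\theta^*\|+|e(\theta)|^\beta/(\beta c\kappa)<\rho\}.$$

By telescoping and induction, the trajectory stays in the ball and satisfies the stated bound. ■

In particular, *a trajectory that satisfies (2) from some time on and has an accumulation point converges.* Its loss eventually decreases to the loss at the accumulation point, so Lemma 5 applies at that point.

*Proof of Theorem 2.* Write $H_t=H(\theta_t)$ and

$$J_T=\prod_{t<T}|\det(I-\delta_tH_t)| .$$

*Step 1: an upper bound on volume growth.* This step is in the spirit of the comparison between volume expansion and folding in Ruelle (1996). Fix any sequence of step sizes.

For each pattern $G$, the map $F=\mathrm{id}-\delta_t\nabla\ell_G$ has polynomial components of degree at most $2L-1$. By Bézout's inequality, every point has at most $(2L-1)^P$ preimages at which $DF$ is nonsingular. The area formula therefore gives, for every nonnegative Borel function $\psi$,

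$$\int\psi(F(\theta))\,|\det DF(\theta)|\,d\theta\le(2L-1)^P\int\psi .$$

There are at most $2^{Nn}$ patterns. Summing over them, with $D=2^{Nn}(2L-1)^P$, we obtain

$$\int\psi\big(\theta-\delta_tg(\theta)\big)\,\big|\det\big(I-\delta_tH(\theta)\big)\big|\,d\theta\le D\int\psi .$$

Applying this inequality $T$ times, once for each step, yields

$$\int\psi(\theta_T)\,J_T\,d\theta_0\le D^T\int\psi .$$

Take $\psi(\theta)=(1+\|\theta\|)^{-P-1}$, which is integrable. Then $\sum_{T\ge1}T^{-2}D^{-T}\psi(\theta_T)J_T$ has finite integral, so it is finite for almost every $\theta_0$. By Fubini's theorem, with probability one,

$$J_T\le T^2D^T(1+\|\theta_T\|)^{P+1}\quad\text{for all large }T. \tag{7}$$

*Step 2: random steps limit cancellation.* Fix $\lambda\in\mathbb R$ and let

$$X_\lambda=\log\frac{1+\delta|\lambda|}{|1-\delta_t\lambda|}\ \ge0 .$$

We claim that $\Pr(X_\lambda>z)\le6e^{-z}/\epsilon$ for all $z\ge0$. Put $\tau=e^{-z}$. The claim is trivial for $\tau\ge1/3$, so assume $\tau<1/3$. The event in question is

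$$|1-\delta_t\lambda|<\tau(1+\delta|\lambda|).$$

If $\delta|\lambda|\le1/2$, the event is empty, since the left side is at least $1/2$ and the right side is less than $1/2$. Otherwise, it confines $\delta_t$ to an interval of length $2\tau(1+\delta|\lambda|)/|\lambda|\le6\tau\delta$. This proves the claim. Integrating the tail bound gives $\mathbb EX_\lambda\le\log(6e/\epsilon)$, and a bound on $\mathbb EX_\lambda^2$ that does not depend on $\lambda$.

Let $\lambda_{t,1},\dots,\lambda_{t,P}$ be the eigenvalues of $H_t$, and put

$$Y_t=\sum_{m=1}^P\log\frac{1+\delta|\lambda_{t,m}|}{|1-\delta_t\lambda_{t,m}|}.$$

The matrix $H_t$ is determined by $\theta_0,\delta_0,\dots,\delta_{t-1}$, and $\delta_t$ is independent of these. Conditionally on them, $Y_t$ has mean at most $P\log(6e/\epsilon)$ and uniformly bounded second moment. The strong law for martingale differences with bounded variances gives, with probability one,

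$$\limsup_{T\to\infty}\frac1T\sum_{t<T}Y_t\le P\log(6e/\epsilon). \tag{8}$$

The rest of the proof is deterministic on the probability-one event where all $Y_t$ are finite and (7) and (8) hold.

*Step 3: part (a).* By the definitions of $J_T$ and $Y_t$,

$$\sum_{t<T}\log(1+\delta\|H_t\|)\le\sum_{t<T}\sum_{m=1}^P\log(1+\delta|\lambda_{t,m}|)=\log J_T+\sum_{t<T}Y_t .$$

Divide by $T$ and use (7), (8) and the growth hypothesis. The upper limit is at most $\log D+P\log(6e/\epsilon)$. This is at most $\log\Gamma$, since $6e(2L-1)\le33L$. In particular,

$$\|H_t\|\le\Gamma/\delta\quad\text{for infinitely many }t. \tag{9}$$

*Step 4: part (b).* A convergent trajectory satisfies the growth hypothesis. Some pattern $G$ occurs at infinitely many of the times in (9). Passing to the limit along those times shows that $G$ is compatible with $\hat\theta$ and that $\|\nabla^2\ell_G(\hat\theta)\|\le\Gamma/\delta$. Lemmas 1 and 2 now apply.

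*Step 5: part (c).* Summing (2) gives

$$\sum_{t\ge t_0}\|\theta_{t+1}-\theta_t\|^2\le\delta\,\ell(\theta_{t_0})/c ,$$

so $Q<\infty$. By the Cauchy–Schwarz inequality, $\|\theta_T\|\le\|\theta_0\|+\sqrt{TQ}$, and hence (9) holds. At each of the times $t\ge t_0$ in (9), Lemma 1 and the monotonicity of $\mu$ give

$$\|W_1(t)\|_F^2\le\left(\frac{p\,\Gamma}{\delta\,\mu(\ell(\theta_{t_0}))}\right)^{L-1}.$$

By Lemma 2, all layers are bounded along these times. The trajectory therefore has an accumulation point, and it converges by Lemma 5. Part (b) gives the bound on the limit. ■

## C. Proof of Theorem 3

The argument is related to the perceptron cycling theorem (Block & Levin, 1970) and to the boundedness of products of affine projections (Meshulam, 1996). We may assume $Q<\infty$.

Let $w_t^\top$ be the $k$-th row of $W_1(t)$, and put

$$\mathcal A_t=\{x_i/\|x_i\|:\ w_t^\top x_i>0\},\qquad d_k=\sup_t\|w_{t+1}-w_t\|,\qquad b=A+d_k .$$

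The form of the gradient and the bound on the activations give

$$w_{t+1}-w_t\in\operatorname{span}\mathcal A_t,\qquad |x^\top w_t|\le b\ \text{ and }\ |x^\top w_{t+1}|\le b\quad\forall x\in\mathcal A_t . \tag{10}$$

For $s\le t$, let $V_{s,t}$ be the span of $\bigcup_{s\le\tau<t}\mathcal A_\tau$. Put $C_m=(3\sqrt r/\sigma)^m$, and write $\Pi_V$ for the orthogonal projection onto $V$. We claim that if $V=V_{s,t}$ has dimension $m$, then

$$\|\Pi_Vw_s\|\le C_mb\qquad\text{and}\qquad\|\Pi_Vw_t\|\le C_mb .$$

We use induction on $m$, the case $m=0$ being trivial. Let $\tau$ be the largest index with $V_{\tau,t}=V$. Then $U=V_{\tau+1,t}$ has smaller dimension, and $w_t-w_{\tau+1}\in U$. The induction hypothesis gives

$$\|\Pi_Uw_t\|\le C_{m-1}b,\qquad\|w_t-w_{\tau+1}\|\le2C_{m-1}b .$$

For $x\in\mathcal A_\tau$, it follows from (10) that $|x^\top w_t|\le b+2C_{m-1}b\le3C_{m-1}b$. The same bound holds for $x\in\mathcal A_{\tau+1}\cup\dots\cup\mathcal A_{t-1}$, since these are unit vectors in $U$. Choosing a basis of $V$ among all these vectors gives

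$$\|\Pi_Vw_t\|\le\frac{\sqrt r}{\sigma}\,3C_{m-1}b=C_mb .$$

The conditions (10) are invariant under time reversal, so the same argument bounds $\Pi_Vw_s$. This proves the claim.

Since $w_t-w_0\in V_{0,t}$, the claim yields

$$\|w_t\|^2\le\|w_0\|^2+C^2(A+d_k)^2 .$$

Sum over $k$ and use $\sum_kd_k^2\le Q$ to obtain

$$\|W_1(t)\|_F^2\le\|W_1(0)\|_F^2+2C^2(n_1A^2+Q).$$

Lemma 2 transfers this bound to every layer. If the step sizes are bounded and (2) eventually holds, then $Q<\infty$. The trajectory is then bounded, and it converges by Lemma 5. ■

## D. Proof of Theorem 4

Call $\theta^*$ *stable* if it is a local minimum of $\ell$, the pattern is constant near it, and $\lambda_{\max}(H(\theta^*))<2/\delta$. Near a stable point the steps are short, and Taylor's formula gives (2) with some $c>0$.

Lemma 5 therefore applies. For every small $\rho>0$, all trajectories starting in some neighborhood of $\theta^*$ converge with constant pattern, remain within $\rho$ of $\theta^*$, and have $Q\le\rho^2$. Their limits are zeros of $g$, so they have loss $\ell(\theta^*)$. Since $\Delta$ is continuous in the initialization, it suffices in (a)–(c) to exhibit suitable stable points.

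Below, *chain $k$* is the path from the input to the output through the $k$-th node of every hidden layer.

*Part (a).* Let $n_1=2$, and let the other hidden widths be $3$. Put $a=\sqrt{L\delta}<1$ and $T=a^{-(L-1)}$, and take $W_1=(T,-T)^\top$. For $j\ge2$, give chains 1 and 2 the weight $a$ in $W_j$. Set every other entry of $W_j$ to $-c_j$, with $c_j>0$ chosen so that $\|W_j\|_F^2=2T^2$.

The input $1$ activates only chain 1, and the input $-1$ activates only chain 2. All preactivations are nonzero, and both outputs equal $1$. The two output gradients have disjoint supports, and each has squared norm

$$T^{-2}+(L-1)a^{-2}\le La^{-2}=1/\delta .$$

At zero loss, the Hessian is the sum of the outer products of these gradients. The point is therefore stable, and every layer has squared Frobenius norm $2(L\delta)^{-(L-1)}$.

*Part (b).* Use the same widths, with $W_1=(1,-T)^\top$ and $T>K$. Give chain 1 the weight $1$ in every layer. Set every other entry of $W_j$, $j\ge2$, to $-c_j<0$, chosen so that $\|W_j\|_F^2=1+T^2$.

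The input $1$ activates only chain 1 and has no zero preactivation. For the input $-1$, all second-layer preactivations are strictly negative, so all later signals vanish throughout a neighborhood. The pattern is thus locally constant, and locally

$$\ell=\tfrac12+\tfrac12(h_L(1)-1)^2 .$$

The point is a local minimum with loss $1/2$, and its largest Hessian eigenvalue is $L<2/\delta$. It is stable.

*Part (c).* In the construction for (a), let $c_2$ be arbitrarily large. The pattern, the outputs and the output gradients do not change, so the point remains stable.

*Part (d).* Let $n_1=3$, and let the other hidden widths be $4$. For large $T$, let $s$ be the positive root of $\delta s(sT-1)=T-1$, and put $R=sT-1$. As $T\to\infty$, we have $s\to\delta^{-1/2}$ and $R\to\infty$. Initialize at

$$W_1=\begin{pmatrix}1\\-1\\T\end{pmatrix},\qquad W_2=\begin{pmatrix}2&-c_2&-1\\-c_2&1&-c_2\\0&-c_2&s\\-c_2&-c_2&-c_2\end{pmatrix},\qquad W_L=(1,\ 1,\ 1,\ -c_L).$$

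For $3\le j\le L-1$, let the first three diagonal entries of $W_j$ be $1$ and all other entries be $-c_j$. For large $T$, we can choose all $c_j>0$ so that every layer has squared Frobenius norm $T^2+2$. Then $\Delta=0$.

The input $-1$ activates only chain 2 and has zero residual. The input $1$ gives $h_1=(1,0,T)^\top$, activates only chain 3 from the second layer on, and has residual $R$. No preactivation is zero, so the update is continuous at this initialization. One step makes exactly the following changes:

- The third entry of $W_1$ becomes $T-\delta Rs=1$.
- The third row of $W_2$ becomes $(-\delta R,\ -c_2,\ s-\delta RT)$.
- The weight of chain 3 in each later layer becomes $1-\delta RsT$.

After the step, the input $1$ gives $h_1=(1,0,1)^\top$ and second-layer preactivations

$$\big(1,\ -2c_2,\ s-\delta R(1+T),\ -2c_2\big)^\top .$$

For large $T$, only the first of these is positive. The signal then follows chain 1 and produces the output $1$. The activations for the input $-1$ are unchanged.

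The new point thus has zero loss and no zero preactivation. Its two output gradients have disjoint supports and squared norms $L+5$ and $L$. Both are less than $4L\le2/\delta$, so the point is stable.

By continuity, an open set of initializations with $\Delta\le1$ is mapped into an arbitrarily small neighborhood of this point, and gradient descent converges from there to a nearby point of zero loss. At the stable point, $\|W_2\|_F\ge\delta RT-s$, which exceeds $K+1$ for large $T$. ■
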